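# Multi-Clock Model Predictive Control Under Model Mismatch: The Asymptotic Stability Threshold of Generic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much model mismatch can be tolerated when each agent of a network broadcasts its measurements on its own clock. We consider input-constrained Lipschitz models that are smooth near an equilibrium with an unstable, stabilizable linearization. The mismatch is time-varying, $\varepsilon$-Lipschitz, and preserves the equilibrium. Measurements are exact and the initial state is known. The linearization must satisfy a non-resonance condition, which we prove for almost every matrix and for almost every sampled network on any strongly connected graph. The decisive quantity $\chi$ is a sum of the ages of the freshest measurements, weighted by the gaps between the logarithmic moduli of the unstable eigenvalues. For given per-agent inter-execution bounds, the worst $\chi$ has a closed form, and the stability threshold is $\chi=\log(1/\varepsilon)$ up to $O(\log\log(1/\varepsilon))$. Below it, certainty-equivalence model predictive control (CE-MPC) with a state estimator and a sufficiently long horizon is stabilizing under every schedule, on any prescribed nominal sublevel set. Above it, one periodic schedule defeats every deterministic controller. For unconstrained linear models below the threshold, the best competitive ratio exceeds one by $\varepsilon^2e^{2\chi}$, up to a factor polynomial in $\chi$.

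**Index Terms:** Nonlinear model predictive control, asynchronous feedback, multi-agent systems, fundamental limits, uncertain systems

## I. Introduction

A predictive controller substitutes its model for the measurements it does not receive, so model accuracy limits how long it can do without feedback. Liu, Alan, Shi, and De Schutter [1] quantified this tradeoff for CE-MPC. Their stability condition and competitive-ratio bound hold for every feedback sequence with inter-execution steps of at most $M$. These results are sufficient conditions, and they concern one clock on which the whole state is measured. The multi-agent case is left open in [1]. Related bounds are available for time-triggered CE-MPC [2], including bounds uniform in the horizon [3], and for the reuse of cached plans [4]. These also use full-state feedback.

With one clock per agent, the controller may never see the whole state at once. It must combine partial measurements of different ages through an inaccurate model. Sufficient transmission intervals for networked loops are classical [5], [6], and observability from samples scattered in space and time is studied in [7]. Sharp limits are known in special configurations. For one scalar channel, the tolerable relative error is the reciprocal of the product of the unstable eigenvalue moduli [8], [9]. For linear systems with full-state measurements, evenly spaced sampling is optimal in the $h_2$ and $h_\infty$ senses [10].

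The closest work in technique is that of Park and Sahai [11] on Kalman filtering with random erasures. They identified eigenvalue cycles as an obstruction, and they removed it by random sampling jitter, using bounds on observability determinants and their cofactors. We use bounds of this kind too, but they must hold for all schedules simultaneously.

Three questions are addressed:

1. *Which per-agent inter-execution bounds can any controller tolerate at a given mismatch level?*
2. *Does CE-MPC reach this limit, and at what cost?*
3. *Does a lack of synchronization help or hurt?*

For non-resonant systems, exact broadcast measurements, and a known initial state, the contributions are as follows.

1. We assign to each schedule an *effective age*
$$\chi=\sup_t\sum_{l=1}^d(h_l-h_{l+1})\,\tau_l(t).$$
Here $h_1\ge\dots\ge h_d\ge h_{d+1}=0$ are the logarithmic moduli of the eigenvalues outside the open unit disc, and $\tau_l(t)$ is the age of the $l$-th freshest scalar measurement. The product $\varepsilon e^\chi$ governs an upper bound on the competitive ratio of CE-MPC and a lower bound for all deterministic controllers. For unconstrained linear models and long horizons, the bounds agree up to polynomial factors in $\chi$ (Theorem 1).
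2. We locate the boundary of the admissible inter-execution bounds $(M_1,M_2,\dots)$ with a relative error that vanishes as $\varepsilon\to0$ (Theorem 2). We do the same for the least average transmission rate of a state-independent schedule with packets of a given size (Theorem 3).
3. We prove non-resonance for almost every matrix, and for almost every choice of weights in a sampled, strongly connected network (Proposition 1). The exceptional set cannot be removed (Proposition 2).

In particular, when agents with a common bound $M$ jointly measure the state, synchronous feedback every $M$ steps has the *largest* effective age of all schedules. Unlike [1], we require the nominal model to be smooth near the origin. The mismatch may be non-smooth everywhere.

Sections II and III describe the setting. Section IV analyzes the estimation error, Section V states the main results, and Section VI gives examples. The appendices contain the remaining proofs.

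## II. Preliminaries

### A. Notation

The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. The $\ell^2$-norm of a sequence is $\|\cdot\|_2$. We abbreviate $z=(x,u)$. The constants implied by $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on the data $f,\mathcal U,Q,R,P,C,\bar V$ introduced below. They never depend on the mismatch, horizon, schedule, or time.

### B. System Description & Optimal Control

The plant is
$$x_{t+1}=f(x_t,u_t)+\Delta f_t(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$

**Assumption 1.**

(a) $\mathcal U$ is closed and contains $0$ in its interior, and $f(0,0)=0$.

(b) $f$ is continuous, and it is $L$-Lipschitz in $x$ uniformly over $\mathcal U$. Without loss of generality, $L\ge2$.

(c) Near the origin, $f$ has a Lipschitz Jacobian. Its value $(A,B)$ at the origin is stabilizable, and $A$ has an eigenvalue of modulus greater than one.

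A mismatch is *admissible at level* $\varepsilon\in(0,1]$ if every $\Delta f_t$ is $\varepsilon$-Lipschitz in $z$ and vanishes at the origin. Up to normalization, this is the mismatch class of [1].

The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Let $V(x)$ be the optimal infinite-horizon cost of the nominal model $f$. Let $V^\ast$ be the infimal cost of an oracle that knows all the $\Delta f_t$ in advance. Initial states lie in
$$\mathcal X_0=\{x: V(x)\le\bar V\},$$
where $\bar V>0$ is fixed but arbitrarily large. The input constraints may be active on this set.

### C. Multi-Clock Asynchronous Model Predictive Control

The measurement *channels* are the linearly independent rows $c_1,\dots,c_p$ of a matrix $C$. A *schedule* is a set $\mathcal T\subseteq\{1,\dots,p\}\times\mathbb Z$ whose times are unbounded in both directions. A *reading* $(i,t)\in\mathcal T$ means that $c_ix_t$ is broadcast at time $t$, without noise or delay.

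Control starts at a time $t_0$ at which the state is known, as in [1]. A *controller* is any deterministic rule that selects $u_t\in\mathcal U$ from the problem data, $\varepsilon$, $\mathcal T$, $t_0$, $x_{t_0}$, and the values read in $(t_0,t]$. Since readings are broadcast, each agent can run a copy of it.

CE-MPC uses a time-discounted full-information estimator (cf. [12]) with a parameter $\theta\in(0,1)$. At a reading time $t$, it solves
$$\min_{\tilde x}\ \max_{t_0\le k<t}\theta^{-k}\|\tilde x_{k+1}-f(\tilde x_k,u_k)\| \tag{2}$$
over all sequences that start at $\tilde x_{t_0}=x_{t_0}$ and reproduce the readings in $(t_0,t]$. It then sets $\hat x_t=\tilde x_t$. At other times, $\hat x_t=f(\hat x_{t-1},u_{t-1})$, with $\hat x_{t_0}=x_{t_0}$.

At $t_0$, at each reading time, and whenever $N-1$ inputs of the current plan have been used, the controller solves
$$\min\ \sum_{k=0}^{N-1}\ell(\xi_k,\nu_k)+\|\xi_N\|_P^2\quad\text{s.t.}\quad \xi_{k+1}=f(\xi_k,\nu_k),\ \ \nu_k\in\mathcal U,\ \ \xi_0=\hat x_t, \tag{3}$$
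where $P\succeq0$ is arbitrary. The planned inputs are applied until the next update. Minimizers of (2), (3), and the nominal infinite-horizon problem exist by compactness. Any minimizer may be used.

## III. Problem Formulation

The *competitive ratio* $\mathcal R$ of a controller under $\mathcal T$ is the supremum of
$$\frac{\sum_{t\ge t_0}\ell(x_t,u_t)}{V^\ast}$$
over initial times, nonzero initial states in $\mathcal X_0$, and admissible mismatches with $V^\ast<\infty$.

A schedule is *fatal at level* $\varepsilon$ if, for every controller, initial time, and nonzero initial state, some admissible mismatch prevents $(x_t,u_t)\to0$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$ with modulus at least one, in order of decreasing modulus. Put $h_j=\log|\lambda_j|$ for $j\le d$ and $h_j=0$ for $j>d$. For $0=\tau_0\le\tau_1\le\dots\le\tau_d$, define
$$\Psi(\tau)=\sum_{l=1}^d(h_l-h_{l+1})\tau_l=\sum_{l=1}^dh_l(\tau_l-\tau_{l-1}). \tag{4}$$

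**Definition 1 (Effective Age).** Let $\tau_1(t)\le\tau_2(t)\le\cdots$ be the ages $t-k$ of the readings $(i,k)\in\mathcal T$ with $k<t$, counted with multiplicity. The effective age is $\chi(\mathcal T)=\sup_t\Psi(\tau(t))$.

The second form in (4) explains the definition. Looking backward from $t$, errors grow at rate $h_1$ until the first reading is met, at rate $h_2$ until the second, and so on. Each scalar measurement removes one exponent.

Whenever a value $\chi$ is under discussion, we write
$$\kappa=2+\chi .$$
Since $\Psi(\tau)\ge h_1\tau_1$, the bound $\chi(\mathcal T)\le\chi$ implies that consecutive reading times are at most $\chi/h_1$ apart. Hence
$$\tau_d(t)\le d\chi/h_1\lesssim\kappa. \tag{5}$$

**Assumption 2 (Non-Resonance).** The eigenvalues $\lambda_1,\dots,\lambda_d$ are simple, with eigenvectors $v_1,\dots,v_d$. There are $\gamma_0,q>0$ such that, for all $d$ distinct pairs $(i_l,\tau_l)$ with integer ages $0\le\tau_1\le\dots\le\tau_d$, the matrix $G=[c_{i_l}v_j\lambda_j^{-\tau_l}]_{l,j=1}^d$ satisfies
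$$|\det G|\ge\gamma_0(1+\tau_d)^{-q}\exp\Big(-\sum_{l=1}^d h_l\tau_l\Big). \tag{6}$$

By the rearrangement inequality, every permutation $\pi$ satisfies
$$\prod_l|\lambda_{\pi(l)}|^{-\tau_l}\le\exp\Big(-\sum_lh_l\tau_l\Big). \tag{7}$$
Thus (6) says that the determinant is within a polynomial factor of its largest possible size.

**Proposition 1 (Non-Resonance Is Typical).** *Fix $C$. Among the matrices with an eigenvalue of modulus greater than one, Assumption 2 holds:*

(i) *for Lebesgue-almost every $A\in\mathbb R^{n\times n}$;*

(ii) *for $A=e^F$ and almost every real $F$ with arbitrary diagonal and with off-diagonal entries supported on a given strongly connected directed graph.*

Part (ii) covers sampled continuous-time networks with sparse coupling, such as rings and bidirectional chains. The proof is in Appendix A.

## IV. Analysis of the Estimation Error

The first lemma bounds every error that is invisible to the readings. It allows a perturbation of $A$ that is only polynomially small in $\chi$. This is what makes the nonlinear analysis possible on all of $\mathcal X_0$.

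**Lemma 1 (Growth of Hidden Errors).** *Let Assumptions 1 and 2 hold. For every sufficiently small $\vartheta>0$ there is $K_1$ with the following property. Let $\chi(\mathcal T)\le\chi<\infty$ and $\theta=1-\vartheta/\kappa$. Suppose that $e_k=0$ for $k\le0$, and that for $0\le k<t$,*
$$e_{k+1}=(A+E_k)e_k+w_k,\qquad\|w_k\|\le\omega\theta^k,\qquad\sum_{k=0}^{t-1}\|E_k\|\le\kappa^{-K_1}.$$
*If $c_ie_k=0$ for all $(i,k)\in\mathcal T$ with $k<t$, then $\|e_t\|\le\kappa^{K_1}e^{\chi}\omega\theta^t$.*

A single perturbation already attains this growth up to a polynomial factor. Call a real vector $v$ *hidden on* $(s,t)$ if $c_iA^{k-s-1}v=0$ for all $(i,k)\in\mathcal T$ with $s<k<t$.

**Lemma 2 (Existence of Hidden Errors).** *Let Assumptions 1 and 2 hold, and let fewer than $d$ readings lie strictly between times $s<t$. Then some unit vector $v$ is hidden on $(s,t)$ and satisfies*
$$\|A^{t-s-1}v\|\gtrsim(t-s)^{-q}e^{W(s,t)},\qquad W(s,t)=\Psi\big(\min\{\tau(t),t-s\}\big),$$
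*where the minimum is taken entrywise.*

Both lemmas are proved in Appendix B.

## V. Stability & Performance Limits Under Model Mismatch

All proofs for this section are in Appendix C.

### A. Competitive-Ratio Bounds

**Theorem 1 (Stability and Performance for Every Schedule).** *Let Assumptions 1 and 2 hold. There are constants $K,\gamma,N_0$ and $\vartheta,\sigma\in(0,1)$ such that the following statements hold for all $\mathcal T$ and $\varepsilon\in(0,1]$.*

(i) *Let $\chi\ge\chi(\mathcal T)$, $\varepsilon e^\chi\le\kappa^{-K}$, and $N\ge N_0$. Then CE-MPC with $\theta=1-\vartheta/\kappa$ satisfies*
$$\|(x_t,u_t)\|\le\gamma\theta^{t-t_0}\|x_{t_0}\|$$
*for every initial state in $\mathcal X_0$ and every admissible mismatch. Its competitive ratio satisfies*
$$\mathcal R\le1+\kappa^K\varepsilon e^\chi+\gamma\sigma^N. \tag{8}$$

(ii) *If, in addition, $f(x,u)=Ax+Bu$ and $\mathcal U=\mathbb R^m$, then*
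$$\mathcal R\le1+\kappa^K\varepsilon^2e^{2\chi}+\gamma\sigma^N. \tag{9}$$

(iii) *If $\chi=\chi(\mathcal T)<\infty$, then every controller, for linear or nonlinear $f$, satisfies*
$$\mathcal R\ge1+\kappa^{-K}\varepsilon^2e^{2\chi}. \tag{10}$$

CE-MPC needs only an upper bound on $\chi(\mathcal T)$, and parts (i) and (ii) are proved trajectory by trajectory. They therefore cover any event- or self-triggered mechanism whose realized schedule respects that bound. The stability condition does not deteriorate as $N$ grows. The quadratic order in (9) parallels the result of [13] for certainty-equivalent linear quadratic control.

### B. Admissible Inter-Execution Steps

Partition the channels among agents, with $p_a$ channels for agent $a$. Given positive integers $\mathbf M=(M_a)$, let $\mathfrak T(\mathbf M)$ contain the schedules in which agent $a$ broadcasts its channels at least once in any $M_a$ consecutive steps.

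List the numbers $M_a,2M_a,3M_a,\dots$, each $p_a$ times, for all agents. Let $\tau^{\mathbf M}_1\le\dots\le\tau^{\mathbf M}_d$ be the $d$ smallest entries.

**Theorem 2 (Multi-Clock Threshold).** *Let Assumptions 1 and 2 hold. Then*
$$\chi:=\max_{\mathcal T\in\mathfrak T(\mathbf M)}\chi(\mathcal T)=\sum_{l=1}^d(h_l-h_{l+1})\,\tau_l^{\mathbf M}. \tag{11}$$
*There is a constant $K$, independent of $\mathbf M$ and $\varepsilon$, such that:*

(i) *If $\varepsilon e^\chi\le\kappa^{-K}$, one CE-MPC controller achieves the guarantees of Theorem 1(i) for all schedules in $\mathfrak T(\mathbf M)$.*

(ii) *If $\varepsilon e^\chi\ge\kappa^K$, then $\mathfrak T(\mathbf M)$ contains a periodic schedule that is fatal at level $\varepsilon$.*

As $\varepsilon\to0$, the boundary of the admissible region is therefore
$$\sum_{l=1}^d(h_l-h_{l+1})\,\tau_l^{\mathbf M}=\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).$$
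The nonlinearity, constraints, costs, and eigenvectors affect only the remainder.

### C. Designed Schedules

For $1\le b\le p$, put $\mathsf h_b=h_1+h_{b+1}+h_{2b+1}+\cdots$.

**Theorem 3 (Least Transmission Rate).** *Let Assumptions 1 and 2 hold.*

(i) *A schedule that reads exactly $b$ channels every $T$ steps has effective age $T\mathsf h_b$, whichever channels it selects.*

(ii) *Suppose that a fixed schedule has at most $b$ readings per step, and that its positive reading times $t_1<t_2<\cdots$ satisfy $\limsup_J t_J/J=T<\infty$. Put $\chi=T\mathsf h_b$. The schedule is fatal at level $\varepsilon$ if $\varepsilon e^\chi\ge\kappa^K$, where $K$ is independent of $\mathcal T$ and $\varepsilon$.*

Among state-independent schedules, the least stabilizing rate is thus $(1+o(1))\,\mathsf h_b/\log(1/\varepsilon)$ packets per step, and even spacing attains it. The numerator is the topological entropy $\sum_jh_j$ for $b=1$ and the logarithm of the spectral radius for $b\ge d$.

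## VI. Examples

Consider a non-resonant system with three scalar agents and $(h_1,h_2,h_3)=(3h,2h,h)$. Then $\Psi=h(\tau_1+\tau_2+\tau_3)$. For $M$ divisible by six, we obtain the following values.

| Feedback | Worst ages | $\chi$ |
|---|---|---|
| Synchronous, every $M$ steps | $M,\ M,\ M$ | $3hM$ |
| Arbitrary, with $\mathbf M=(M,M,M)$ | $M,\ M,\ M$ | $3hM$ |
| Evenly staggered, each agent every $M$ steps | $M/3,\ 2M/3,\ M$ | $2hM$ |
| Arbitrary, with $\mathbf M=(M,3M/2,M_3)$ and $M_3\ge2M$ | $M,\ 3M/2,\ 2M$ | $9hM/2$ |
| One agent alone, every $M$ steps | $M,\ 2M,\ 3M$ | $6hM$ |

At equal traffic, staggering raises the tolerable mismatch from $e^{-3hM}$ to $e^{-2hM}$, up to polynomial factors.

Resonant systems can behave very differently. Let $A$ be twice a quarter-turn of the plane. If the first coordinate is read at even times and the second at odd times, the motion from $(0,1)$ is never seen. This is a multi-clock version of the eigenvalue cycles of [11], and such examples are dense.

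**Proposition 2 (Resonant Systems).** *Let $C=I$, with one agent per coordinate. Among the matrices with a non-real eigenvalue of modulus greater than one, there is a dense set of $A$ with the following property. For every model with this $A$ that satisfies Assumption 1, some periodic schedule, in which each agent broadcasts once per period, is fatal at every level $\varepsilon>0$.*

*Proof.* Perturb $A$ to have simple spectrum, and take a large prime $M$. A further perturbation of size $O(1/M)$ gives an eigenvalue $\lambda=\varrho e^{\mathrm i\pi a/M}$, with $\varrho>1$ and $M\nmid a$, whose eigenvector $y$ has entries with arguments in $(\pi/M)\mathbb Z$.

Each coordinate of the motion $\operatorname{Im}(\lambda^ty)$ vanishes on a residue class of $t$ modulo $M$. Let the corresponding agent broadcast on that class. The motion is then hidden from all readings, and its norm is comparable to $\varrho^t$. Lemma 5 in Appendix C, applied to sufficiently long windows, proves the claim. ∎

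## VII. Conclusions and Future Work

For non-resonant systems, the tradeoff between model accuracy and multi-clock feedback is governed by a spectrally weighted age of the measurements. CE-MPC reaches the resulting stability threshold to leading order, and no deterministic controller improves on it.

The constants in Proposition 1 come from a measure argument and are not explicit. For nonlinear or constrained models, a gap remains between the first-order bound (8) and the second-order bound (10). The rate bound of Theorem 3(ii) is not proved for event triggers, whose timing can carry information.

## Appendix A: Details of Section III

Call $\mu\in\mathbb C^d$ *Diophantine* if $|\sum_jk_j\mu_j|\ge\gamma'\|k\|^{-q_1}$ for some $\gamma',q_1>0$ and all nonzero $k\in\mathbb Z^d$. We use the following sublevel estimate [14]. If a smooth real function satisfies $|\psi^{(j)}|\ge\beta$ on an interval, with $j\ge1$, then $\{|\psi|\le\alpha\}$ has measure at most $C_j(\alpha/\beta)^{1/j}$ in that interval, where $C_j$ depends only on $j$.

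**Lemma 3.** *Let $\mu$ be Diophantine with $\operatorname{Re}\mu_1\ge\dots\ge\operatorname{Re}\mu_d\ge0$. Let all minors of the $p\times d$ matrix $[c_iv_j]$ be nonzero, and let $\epsilon_j\in\{\pm1\}$. Then, for almost every $\delta>0$, (6) holds with $\lambda_j=\epsilon_je^{\delta\mu_j}$.*

*Proof.* Fix a list $(i_l,\tau_l)$ and put $D=2+\tau_d$. Rows of equal age belong to different channels. Laplace expansion along these groups of rows gives
$$\phi(\delta):=e^{\delta\sum_j\tau_j\mu_j}\det G=\sum_ka_ke^{-\delta\omega_k},\qquad\omega_k=\sum_j(k_j-\tau_j)\mu_j .$$
Here $k$ runs over the distinct rearrangements of $\tau$. Each $a_k$ is a signed product of minors, so $|a_k|$ is bounded above and away from zero, uniformly over lists. By (7), $\operatorname{Re}\omega_k\ge0$. Moreover, $D^{-q_1}\lesssim|\omega_k|\lesssim D$ for $k\ne\tau$.

We have the identity
$$\prod_{k\ne\tau}(\partial_\delta+\omega_k)\,\phi=a_\tau\prod_{k\ne\tau}\omega_k .$$
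Hence there is $q_2$, independent of the list, such that for every $\delta>0$,
$$\max_{j<d!}|\phi^{(j)}(\delta)|\ge D^{-q_2},\qquad\max_{j\le d!}|\phi^{(j)}(\delta)|\le D^{q_2}.$$

Divide a compact interval $I\subset(0,\infty)$ into $O(D^{2q_2})$ pieces of length at most $D^{-2q_2}/4$. On each piece, the real or imaginary part of one fixed $\phi^{(j)}$, $j<d!$, has modulus at least $D^{-q_2}/4$. Let $q>q_2+2$. Pieces with $j=0$ do not meet $\{|\phi|\le D^{-q}\}$. The sublevel estimate on the other pieces gives
$$\operatorname{meas}\{\delta\in I:|\phi(\delta)|\le D^{-q}\}\lesssim D^{2q_2-(q-q_2)/d!}.$$

There are $O(D^{d-1})$ lists for each $D$, so these measures are summable when $q$ is large. By the Borel–Cantelli lemma, almost every $\delta$ satisfies $|\phi(\delta)|>D^{-q}$ for all but finitely many lists. Each $\phi$ is a nonzero analytic function, so almost every $\delta$ is a zero of none of them. The finitely many exceptions are then absorbed in $\gamma_0$. ∎

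*Proof of Proposition 1.*

**Step 1: Minors.** We show that, for almost every $F$ in (ii), all minors of $CS$ are nonzero, where $S$ is an eigenvector matrix of $F$.

The complex matrices with the given pattern and simple spectrum form a connected set. Let $Z$ be its covering space, consisting of these matrices together with an ordering of their eigenvalues. We claim that $Z$ is connected.

Fix generic diagonal entries $a_1,\dots,a_n$ and a simple directed cycle $\Gamma$ of the graph. Give one edge of $\Gamma$ the weight $w$, its other edges the weight one, and all remaining edges the weight zero. At $w=0$, this matrix can be joined to the diagonal matrix without changing its eigenvalues. For general $w$, the eigenvalues are the $a_i$ with $i\notin\Gamma$ and the roots of
$$\prod_{i\in\Gamma}(\mu-a_i)=w .$$
The monodromy of these roots is transitive because this curve is irreducible. It is generated by transpositions because the critical points are simple and the critical values are distinct. It is therefore the full symmetric group on $\Gamma$. The loops can avoid the finitely many $w$ at which a root meets another $a_i$. By strong connectivity, these groups together generate all permutations, which proves the claim.

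Up to normalization of the eigenvectors, a given minor of $CS$ is locally holomorphic on $Z$. It is nonzero at a diagonal matrix with a suitable ordering, because the rows of $C$ are independent. Hence it vanishes identically on no open subset of $Z$, and its real zeros form a null set.

**Step 2: Diophantine spectra.** Parametrize a conjugation-invariant tuple $\mu\in\mathbb C^n$ by its real entries and the real and imaginary parts of its conjugate pairs. For nonzero $k\in\mathbb Z^n$, the real or imaginary part of $\sum_jk_j\mu_j$ is a nonzero integer linear form in these $n$ coordinates. In a bounded box, it is smaller than $\|k\|^{-n-1}$ in modulus on a set of measure $O(\|k\|^{-n-1})$. By Borel–Cantelli, almost every $\mu$ is Diophantine, and so are its subtuples.

The map from $F$ to its characteristic polynomial has rank $n$ at diagonal matrices with distinct entries, and hence almost everywhere. Thus almost every $F$ has a Diophantine spectrum.

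**Step 3: Conclusion.** Both properties are invariant under $F\mapsto\delta F$. The eigenvalues of $e^{\delta F}$ are simple for all but countably many $\delta$. Lemma 3 and integration along rays prove (ii).

For (i), near a matrix with simple nonzero eigenvalues, write $A=S\operatorname{diag}(\epsilon_je^{\mu_j})S^{-1}$. Here $\mu$ is conjugation-invariant, and $\epsilon_j=-1$ exactly for the negative eigenvalues. The normalized eigenvectors and $\mu$ form local coordinates. By Step 1 for the complete graph, almost every $S$ gives nonzero minors. For each such $S$, Step 2, Lemma 3, and integration along rays in $\mu$ give (6) for almost every $\mu$. ∎

## Appendix B: Details of Section IV

*Proof of Lemma 1.* Put $E_k=0$ and $w_k=0$ for $k<0$, and let $\beta=\sum_k\|E_k\|$. Since $\kappa\ge2$, any constant can be absorbed by increasing $K_1$.

We first construct perturbed eigenvectors by Levinson's method (see [15]). Fix $j\le d$ and put $A_j=A/\lambda_j$. Let $\Pi^+$ be the spectral projection for the eigenvalues of modulus greater than $|\lambda_j|$, and let $\Pi^-=I-\Pi^+$. The matrices $A_j^k\Pi^-$ and $A_j^{-k}\Pi^+$ are bounded for $k\ge0$, where inverses are taken on the range of $\Pi^+$. For small $\beta$, the contraction principle gives a bounded solution of
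$$y_j(k)=v_j+\frac1{\lambda_j}\sum_{s<k}A_j^{k-1-s}\Pi^-E_sy_j(s)-\frac1{\lambda_j}\sum_{s=k}^{t-1}A_j^{k-1-s}\Pi^+E_sy_j(s),\qquad k\le t.$$
It satisfies $y_j(k)=v_j+O(\beta)$ and $(A+E_k)y_j(k)=\lambda_jy_j(k+1)$.

Complete $y_1(k),\dots,y_d(k)$ by a fixed basis of the stable subspace in which $A$ acts as a matrix $A_{\rm s}$ with $\|A_{\rm s}\|<1$. Let $(\zeta_k,\zeta_k^{\rm s})$ be the coordinates of $e_k$ in this uniformly well-conditioned basis. The transition matrix becomes
$$\begin{bmatrix}\Lambda&O(\beta)\\0&A_{\rm s}+O(\beta)\end{bmatrix},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
For small $\vartheta$ and $\beta$, it follows that $\|\zeta_k^{\rm s}\|\lesssim\omega\theta^k$ and $\zeta_{k+1}=\Lambda\zeta_k+O(\omega\theta^k)$.

Let $(i_l,\tau_l)$ be the channels and ages of the $d$ freshest readings before $t$. By (5), $\theta^k\lesssim\theta^t$ for $t-\tau_d\le k\le t$. Since $\|\Lambda^{-1}\|\le1$,
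$$\zeta_{t-\tau_l}=\Lambda^{-\tau_l}\zeta_t+O(\kappa\omega\theta^t).$$
The equations $c_{i_l}e_{t-\tau_l}=0$ therefore give
$$\|\tilde G\zeta_t\|\lesssim\kappa\omega\theta^t,\qquad\tilde G_{lj}=\big(c_{i_l}v_j+O(\beta)\big)\lambda_j^{-\tau_l}.$$
By (7), $|\det\tilde G-\det G|\lesssim\beta e^{-\sum h_l\tau_l}$. For large $K_1$, (6) yields $|\det\tilde G|\gtrsim\kappa^{-q}e^{-\sum h_l\tau_l}$.

Delete any row and column of $\tilde G$. The $l$-th largest remaining exponent is at least $h_{l+1}$, and the $l$-th smallest remaining age is at least $\tau_l$. By rearrangement, each cofactor is $O(e^{-\sum h_{l+1}\tau_l})$. Cramer's rule gives $\|\tilde G^{-1}\|\lesssim\kappa^qe^{\Psi(\tau)}$. Thus $\|e_t\|\lesssim\kappa^{q+1}e^\chi\omega\theta^t$. ∎

*Proof of Lemma 2.* Put $D=t-s$. Extend the readings in $(s,t)$ to a list of $d$ pairs by adding channel 1 at ages $D,D+1,\dots$. The resulting ages satisfy $D\le\tau_d\le D+d$ and $\Psi(\tau)\ge W(s,t)$.

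Let $\zeta_j$ be the cofactor of the entry $(d,j)$ of $G$, and put $y=\sum_j\zeta_jv_j$. With inverses taken on the span of the $v_j$, we have $c_{i_l}A^{-\tau_l}y=0$ for $l<d$.

Replacing the last row of $G$ by channel 1 at age zero gives the determinant $c_1y$. Applying (6) to the ages $(0,\tau_1,\dots,\tau_{d-1})$ yields
$$\|y\|\gtrsim D^{-q}e^{-\sum h_{l+1}\tau_l}.$$
On the other hand, (7) gives $|\zeta_j\lambda_j^{-\tau_d}|\lesssim e^{-\sum h_l\tau_l}$ for every $j$. Since $\tau_d-D$ is bounded, $v=A^{-(D-1)}y$ satisfies $\|v\|\lesssim e^{-\sum h_l\tau_l}$.

The real and imaginary parts of $v$ are hidden on $(s,t)$. One of them has an image under $A^{D-1}$ of norm at least $\|y\|/2$. Normalize that part. ∎

## Appendix C: Details of Section V

### A. Auxiliary Lemmas

Let $X\succ0$ and $H$ be the Riccati solution and optimal gain for $(A,B,Q,R)$, and put $\tilde R=R+B^\top XB$. Then $A+BH$ is Schur stable, and
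$$\ell(x,u)+\|Ax+Bu\|_X^2-\|x\|_X^2=\|u-Hx\|_{\tilde R}^2. \tag{12}$$
The next lemma uses standard relaxed dynamic programming arguments (cf. [3], [16]).

**Lemma 4.** *Under Assumption 1, there are $r_0>0$, $\sigma\in(0,1)$, and $N_0\ge2$ such that the following holds whenever $V(x)\le4\bar V$. First, $\|x\|^2\lesssim V(x)\lesssim\|x\|^2$, and*
$$\sqrt{V(x')}\le\sqrt{V(x)}+O(\|x'-x\|)\qquad\text{if }\|x'-x\|\le r_0. \tag{13}$$
*Second, for $N\ge N_0$ and $0\le k\le N-1$, every solution of (3) starting at $x$ satisfies*
$$\|(\xi_k,\nu_k)\|\lesssim\sigma^k\|x\|,\qquad\sqrt{V(\xi_k)}\le\sigma^k\sqrt{V(x)}, \tag{14}$$
$$\sum_{i<k}\ell(\xi_i,\nu_i)+V(\xi_k)\le V(x)+O(\sigma^N\|x\|^2). \tag{15}$$

*Proof.* Clearly $V(x)\ge\|x\|_Q^2$. Near the origin, $u=Hx$ is admissible and exponentially stabilizes $f$. On a small ball, the optimal cost from $y$ is therefore $O(\|y\|^2)$, uniformly in the horizon. Outside this ball, the same bound is trivial for costs of at most $4\bar V+1$.

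Along any optimal trajectory with cost at most $4\bar V+1$, the tail cost is thus bounded by a constant times the current stage cost. The tail cost, and hence the trajectory, decays at a uniform geometric rate.

Truncating an infinite-horizon optimum shows that the value of (3) is at most $V(x)+O(\sigma^N\|x\|^2)$. For large $N$, this is at most $4\bar V+1$. We obtain the first bound in (14) and $V(\xi_{N-1})\lesssim\sigma^N\|x\|^2$. The left side of (15) is at most $\sum_{i<N-1}\ell(\xi_i,\nu_i)+V(\xi_{N-1})$, which proves (15).

For $k\ge1$ and large $N_0$, (15) gives $V(\xi_k)\le V(x)-\frac12\|x\|_Q^2$, a uniform contraction. We also have $V(\xi_k)\lesssim\sigma^{2k}V(x)$. Together these give the second bound in (14) after increasing $\sigma<1$.

For (13), take an optimal trajectory $(x_k,u_k)$ from $x$. After a uniformly bounded time $k_0$, it stays in a small ball where the constraints are inactive and the Jacobian is close to $(A,B)$. From $x'$, apply $u_k$ for $k<k_0$ and $u_k+H(x_k'-x_k)$ afterward. The state deviation is at most $L^{k_0}\|x'-x\|$ up to $k_0$. For small $r_0$, it then decays geometrically. The triangle inequality in $\ell^2$ proves (13). ∎

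The lower bounds use the following mismatch. Put $\varphi(z)=f(z)-Ax-Bu$. Choose a closed ball $\mathcal B\subseteq\mathbb R^n\times\mathcal U$ about the origin on which $\varphi$ is $\varepsilon/2$-Lipschitz. The *base mismatch* $-\varphi\circ\operatorname{proj}_{\mathcal B}$ makes the plant exactly linear on $\mathcal B$. At each time, any linear map of norm at most $\varepsilon/2$ may be added to it. In particular, given $x_s\neq0$ and a unit vector $v$, the map $x\mapsto\pm\frac\varepsilon2v\,x_s^\top x/\|x_s\|$ adds the *kick* $\pm\frac\varepsilon2\|x_s\|v$ to $x_{s+1}$.

**Lemma 5.** *Let Assumption 1 hold. Let $s_0<s_1<\cdots$, and let unit vectors $v^{(j)}$ be hidden on $(s_j,s_{j+1})$, with gains $g_j=\|A^{s_{j+1}-s_j-1}v^{(j)}\|>0$. If the products $\prod_{j<J}(\varepsilon g_j/2)$ are unbounded, then the schedule is fatal at level $\varepsilon$.*

*Proof.* Fix a controller. Since it is deterministic, the mismatch can be constructed along the trajectory. Whenever $z_k\ne0$, a small linear term can ensure $x_{k+1}\neq0$. We can thus reach the first $s_j\ge t_0$ with a nonzero state.

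At $s_j$, consider the two continuations with the base mismatch and the kicks $\pm\frac\varepsilon2\|x_{s_j}\|v^{(j)}$.

Suppose that both satisfy $z_k\in\mathcal B$ for $s_j\le k<s_{j+1}$. By induction on $k$, they have the same readings and inputs on this interval. Their states at $s_{j+1}$ are then $\varepsilon g_j\|x_{s_j}\|$ apart. Choose the one with
$$\|x_{s_{j+1}}\|\ge(\varepsilon g_j/2)\|x_{s_j}\|.$$

Otherwise, follow a continuation until $z_k\notin\mathcal B$, and from that time keep the state nonzero until $s_{j+1}$.

If the second case occurred only finitely often, the states $x_{s_j}$ would be unbounded while $z_{s_j}$ eventually remained in $\mathcal B$. Hence $z_k\notin\mathcal B$ infinitely often. ∎

### B. Proof of Theorem 1

**Part (i): Stability.** Take $t_0=0$ and put $\rho=\|x_0\|\lesssim1$. Choose $\vartheta$ small enough for Lemma 1 and for $\theta\ge(1+\sigma)/2$. Put $\eta=\kappa^{K_2}\varepsilon e^\chi$, with $K_2$ fixed below. By choosing $K$ last, we may assume that $\eta$ is smaller than any required negative power of $\kappa$.

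We prove by induction on $k$ that
$$\|x_k-\hat x_k\|\le\eta\theta^k\rho, \tag{16}$$
$$\|z_k\|+\|\hat x_k\|\le\gamma_1(\sigma^k+\eta\theta^k)\rho, \tag{17}$$
where $\gamma_1$ does not depend on $K_2$. Both hold at $k=0$ by Lemma 4. Assume that they hold for $k<t$.

*Step 1: (16) at $t$ implies (17) at $t$.* The estimator jumps are $\delta_k=\hat x_k-f(\hat x_{k-1},u_{k-1})$. If $\kappa^{K_2}\ge2\gamma_1$, then for $1\le k\le t$,
$$\|\delta_k\|\le\|x_k-\hat x_k\|+L\|x_{k-1}-\hat x_{k-1}\|+\varepsilon\|z_{k-1}\|\le(2L+3)\eta\theta^k\rho. \tag{18}$$
Let $t_j\le t$ be the update times and put $a_j=\sqrt{V(\hat x_{t_j})}$. Between updates, $\hat x$ follows the plan. By (13) and (14),
$$a_{j+1}\le\sigma^{t_{j+1}-t_j}a_j+O(\|\delta_{t_{j+1}}\|).$$
Hence $a_j\le\sigma^{t_j}a_0+O(\eta\theta^{t_j}\rho)$. For small $\eta$, this keeps $a_j^2\le4\bar V$ and $\|\delta_k\|\le r_0$, so Lemma 4 applies at each update. The first bound in (14), together with (16), gives (17). This fixes $\gamma_1$, since the constant in (18) does not involve it.

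*Step 2: (16) at $t$.* Let $\tilde x$ be the latest solution of (2), extended to time $t$ by the nominal model. Before the first reading, use the nominal trajectory. In both cases $\tilde x_t=\hat x_t$.

The true trajectory is feasible in (2), and its residuals are at most $2\gamma_1\varepsilon\theta^k\rho$. The residuals of $\tilde x$ obey the same bound. Thus $e_k=x_k-\tilde x_k$ is annihilated by all readings in $[0,t]$, and
$$e_{k+1}=f(x_k,u_k)-f(\tilde x_k,u_k)+w_k,\qquad e_0=0,\qquad\|w_k\|\le4\gamma_1\varepsilon\theta^k\rho .$$
Put $k_1=\lceil K'\log\kappa\rceil$ and $\omega=4\gamma_1\varepsilon\rho(2L)^{k_1}$, with $K'$ chosen below. The Lipschitz bound gives $\|e_k\|\le\omega\theta^k$ for $k\le\min\{k_1,t\}$.

Let $k_1<k\le t$, and suppose that $\|e_s\|\le\eta\theta^s\rho$ for $k_1\le s<k$. For these $s$, both $(x_s,u_s)$ and $(\tilde x_s,u_s)$ have norm $O(\sigma^s+\eta\theta^s)$. For large $K'$ and small $\eta$, they lie in a ball on which the Jacobian is Lipschitz. Therefore
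$$f(x_s,u_s)-f(\tilde x_s,u_s)=(A+E_s)e_s,\qquad\sum_{s=k_1}^{k-1}\|E_s\|\lesssim\sigma^{k_1}+\eta\kappa .$$
Fix $K'$ so large, and require $\eta$ so small, that this sum is at most $\kappa^{-K_1}$.

Replace $e_s$ by zero for $s<k_1$, and regard $e_{k_1}$ as a disturbance entering at time $k_1-1$. Lemma 1 gives $\|e_k\|\le\kappa^{K_1}e^\chi\omega\theta^k$.

The factor $(2L)^{k_1}$ is bounded by a fixed power of $\kappa$. We can thus fix $K_2$ so that $\kappa^{K_1}e^\chi\omega\le\eta\rho$. This gives $\|e_k\|\le\eta\theta^k\rho$ for $k\le k_1$ and then, inductively, for all $k\le t$. So (16) holds at $t$.

The induction is complete, and (17) gives the stated exponential bound.

**Part (i): Performance.** Since we may assume $\eta\kappa\le1$, (17) yields
$$\sum_k(\|z_k\|+\|\hat x_k\|)^2\lesssim\rho^2,\qquad\sum_k(\sigma^k+\eta\theta^k)\eta\theta^k\lesssim\eta .$$
Sum (15) over the update intervals, and bound the changes of $V$ at the jumps by (13) and (18). Then use (16) to replace $\hat x_k$ by $x_k$ in the stage costs. The closed-loop cost satisfies
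$$J\le V(x_0)+O(\eta+\sigma^N)\rho^2. \tag{19}$$

Now consider any trajectory $z'$ of the true plant from $x_0$ with cost $J'\le V(x_0)$. Denote its stage costs by $\ell_k'$. If $V(x'_{k+1})\le4\bar V$, then (13) gives
$$V(x_k')\le\ell_k'+V(f(z_k'))\le\ell_k'+V(x_{k+1}')+O(\varepsilon)(\ell_k'+\ell_{k+1}').$$
Since $x'_k\to0$, we can iterate backward from an arbitrarily late time. For small $\varepsilon$, all values remain below $4\bar V$, and we obtain $V(x_0)\le(1+O(\varepsilon))J'$. Hence $V(x_0)\le(1+O(\varepsilon))V^\ast$. With (19), this proves (8).

**Part (ii).** For a finite-cost trajectory, put $y_k=u_k-Hx_k$. By (12), its cost is
$$\|x_0\|_X^2+\sum_k\|y_k\|_{\tilde R}^2+\Phi(z),$$
where
$$\Phi(z)=\sum_k\big(\|Ax_k+Bu_k+\Delta f_k(z_k)\|_X^2-\|Ax_k+Bu_k\|_X^2\big).$$
Let $z$ be the closed loop, and let $z'$ be a trajectory of the same plant with cost $J'\le J$. Both have $\ell^2$-norm $O(\rho)$. The Lipschitz property of the mismatch and the stability of $A+BH$ give
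$$|\Phi(z)-\Phi(z')|\lesssim\varepsilon\rho\|z-z'\|_2,\qquad\|z-z'\|_2\lesssim\|y\|_2+\|y'\|_2+\varepsilon\rho .$$
By Young's inequality, the term in $\|y'\|_2$ is absorbed by $-\sum_k\|y_k'\|_{\tilde R}^2$. Thus $J-J'\lesssim\|y\|_2^2+\varepsilon^2\rho^2$.

By (12) and (15), $\sum_k\|u_k-H\hat x_k\|^2\lesssim\sigma^N\rho^2$. With (16), we get $\|y\|_2^2\lesssim(\sigma^N+\kappa\eta^2)\rho^2$. Since $J'\gtrsim\rho^2$, (9) follows.

**Part (iii).** By (5), $\tau(t)$ takes finitely many values, so some $t$ attains $\chi$. Put $s=t-\tau_d(t)$. Lemma 2 gives a unit vector $v$, hidden on $(s,t)$, with
$$g:=\|A^{t-s-1}v\|\gtrsim\kappa^{-q}e^\chi .$$
Start at $t_0=s$ from a state of small norm $\rho$. Consider the two plants with the base mismatch and a single kick $\pm\frac\varepsilon2\rho v$ at time $s$.

Let $J^\pm_{\rm lin}\lesssim\rho^2$ be the optimal costs of the corresponding unconstrained linear problems. For small $\rho$, their optimal trajectories stay in $\mathcal B$, so the oracle costs are at most $J^\pm_{\rm lin}$. A trajectory that leaves $\mathcal B$ has a cost bounded below independently of $\rho$. For small enough $\rho$, (10) therefore holds unless both closed loops stay in $\mathcal B$ and have finite costs $J^\pm$. Assume that they do.

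By (12),
$$J^\pm=\ell(x_s,u_s)+\|x_{s+1}^\pm\|_X^2+\sum_{k>s}\|u_k^\pm-Hx_k^\pm\|_{\tilde R}^2. \tag{20}$$
The minimum over $u_s$ of the first two terms is $J^\pm_{\rm lin}$. The inputs of the two closed loops agree before $t$, and $e_k=x_k^+-x_k^-=\varepsilon\rho A^{k-s-1}v$ for $s<k\le t$. Consequently,
$$\max_\pm\,(J^\pm-J^\pm_{\rm lin})\gtrsim\Sigma:=\sum_{s<k<t}\|He_k\|^2 .$$
From $e_{k+1}=(A+BH)e_k-BHe_k$, we obtain $\varepsilon\rho g=\|e_t\|\lesssim\varepsilon\rho+\sqrt\Sigma$. If $g$ exceeds a suitable constant, then $\Sigma\gtrsim\varepsilon^2\rho^2g^2$, which proves (10).

Otherwise $\chi\lesssim1$, and it suffices to show $\mathcal R-1\gtrsim\varepsilon^2$. Repeat the construction with a fixed unit vector $v$ such that $B^\top Xv\ne0$. One exists because $B\ne0$. The minimizers of the first two terms in (20) are then $\gtrsim\varepsilon\rho$ apart, while $u_s$ is the same for both signs. One of the two excess costs is therefore $\gtrsim\varepsilon^2\rho^2$. ∎

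### C. Proof of Theorem 2

For $\mathcal T\in\mathfrak T(\mathbf M)$, any $\tau$ consecutive steps contain at least $\sum_ap_a\lfloor\tau/M_a\rfloor$ readings. Hence $\tau_l(t)\le\tau_l^{\mathbf M}$ and $\chi(\mathcal T)\le\Psi(\tau^{\mathbf M})$.

Put $D=\tau_d^{\mathbf M}$, and let agent $a$ broadcast at the times
$$jD-kM_a,\qquad j,k\in\mathbb Z,\quad0\le kM_a<D .$$
This schedule is periodic and belongs to $\mathfrak T(\mathbf M)$. Seen from time $jD$, the readings in $((j-1)D,jD)$ have as their ages exactly the listed multiples that are smaller than $D$. There are fewer than $d$ of them, and $W((j-1)D,jD)=\Psi(\tau^{\mathbf M})$. This proves (11), and Theorem 1 gives (i).

By Lemma 2 and (5), each period has a hidden unit vector with gain $g\gtrsim\kappa^{-q}e^\chi$. For large $K$, the hypothesis of (ii) gives $\varepsilon g/2\ge2$. Lemma 5 proves (ii). ∎

### D. Proof of Theorem 3

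In (i), the largest ages are $\tau_l=T\lceil l/b\rceil$, and (4) gives $\chi(\mathcal T)=T\mathsf h_b$.

For (ii), put $d'=\lceil d/b\rceil$. At most $(d'-1)b<d$ readings lie strictly between $t_{i-d'}$ and $t_i$. Moreover,
$$\min\{\tau_l(t_i),\,t_i-t_{i-d'}\}\ge t_i-t_{i-\lceil l/b\rceil},\qquad l\le d.$$
By (4),
$$W(t_{i-d'},t_i)\ge\sum_{j=0}^{d'-1}h_{jb+1}(t_{i-j}-t_{i-j-1}).$$
Sum over $i=d'+1,\dots,d'+J$. The values of $W$ total at least $\mathsf h_b(t_J-t_{d'})$, and the window lengths total at most $d't_{J+d'}$.

Let $g_i$ be the gains from Lemma 2. Concavity of the logarithm gives
$$\limsup_{J\to\infty}\frac1J\sum_{i=d'+1}^{d'+J}\log\frac{\varepsilon g_i}2\ge\log\varepsilon+T\mathsf h_b-q\log(d'T)-O(1).$$
For large $K$, the right side is positive. The partial sums are then unbounded above along at least one residue class of $i$ modulo $d'$. The windows of that class are consecutive, so Lemma 5 applies. ∎
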